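# Edge Localization in Two Dimensional Space with a Disconnected Edge Localization Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge localization asks for the bearing vectors of a planar network, up to a common rotation, from exact signed subtended angles. Oh, Fidan and Ahn solved it when the edge localization graph is connected. We study disconnected graphs at generic agent positions. For any number of components, we prove that a cut condition in the planar rigidity matroid is necessary for every estimation method. We prove that it is also sufficient when each block of that matroid meets at most two components. This includes all networks with two components. Whenever such a network is solvable, a cascade of three distributed linear laws recovers the bearing vectors exponentially fast from every initial state.

**Keywords:** Localization, Multi-agent systems, Bearing vectors, Subtended angles, Rigidity matroid

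## 1 Introduction

Many localization and formation control schemes need bearing vectors expressed in one common frame. A camera without a compass provides only the angles between the agents that it sees. Converting these angles into bearings is the edge localization problem of Oh, Fidan and Ahn [1]. They proved that their consensus law recovers the bearings, up to a common rotation, exactly when their edge localization graph has a spanning tree.

That condition describes one law, and the problem can be solvable without it. In classical resection, an observer finds its heading from three known landmarks, although no landmark looks back. Huang and Jing [2] obtained a distributed estimator for connected angle index graphs and gave examples in which connectivity is unnecessary. The distributed protocol of [3] also assumes connectivity, and [4] treats unsigned angles when every agent measures all of its angles. Other global results use vertex additions [5] or triangles of known shape [6,7].

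The closest combinatorial result is due to Dewar et al. [8]. They characterized generic *local* angle rigidity when the edges fall into two classes of known relative directions. Local rigidity can leave several isolated solutions, so it does not decide whether the bearings are determined.

This paper makes three contributions, all for noise-free measurements and generic positions.

1. We give a cut condition that every solvable network satisfies (Theorem 1).
2. We construct a globally exponentially convergent distributed estimator for *pairwise* networks satisfying this condition (Theorem 2). A network is pairwise if each block of its rigidity matroid meets at most two components of the edge localization graph.
3. We obtain an exact, polynomial-time solvability test for pairwise networks (Theorem 3).

Pairwise networks may have any number of components, and every network with one or two components is pairwise. With one component, the results reduce to the convergence guarantee of [1]. For arbitrary networks the cut condition is not sufficient, as a known three-view ambiguity shows.

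Section 2 collects preliminaries and states the problem. Section 3 introduces the cut condition and proves its necessity. Section 4 presents the estimator, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

Let $\mathcal G=(V,E)$ be a simple graph with $N$ vertices and arbitrarily oriented edges. For a function $z$ on $V$ and an edge $e=uv$, write $z_e=z_{uv}=z_v-z_u$. A configuration $p\in(\mathbb R^2)^V=\mathbb C^V$ is *generic* if its $2N$ real coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic.

We use the following facts about the planar rigidity matroid [9].

- An edge set is *independent* if each nonempty subset $F$ satisfies $|F|\le 2|V(F)|-3$. The rank function is denoted by $\rho$.
- An independent set $F$ with $|F|=2|V(F)|-3$ is a *Laman graph*. A single edge is one.
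- A *circuit* $C$ is a minimal dependent set. It is connected and has $2|V(C)|-2$ edges. The union $K$ of two circuits sharing an edge has rank $2|V(K)|-3$.
- The *blocks* are the connected components of the matroid. Every circuit lies in one block, and $\rho$ is additive over blocks.
- A *stress* is an edge weighting with $\sum_v\omega_{uv}(p_u-p_v)=0$ at every vertex $u$. At generic $p$, independent sets have no nonzero stress. A circuit has a one-dimensional space of stresses, spanned by a stress with no zero entry.

For $F\subseteq E$, let $Y(F)\subseteq\mathbb C^F$ be the Zariski closure of the set of vectors $(z_e/w_e)_{e\in F}$ with $z,w\in\mathbb C^V$. This variety is irreducible. It is invariant under applying one Möbius transformation $H\in GL_2$ to all coordinates.

A point of $Y(F)$ is *generic* if its transcendence degree over $\mathbb Q$ is $\dim Y(F)$. All generic points satisfy the same polynomial equations with algebraic coefficients. If $p$ is generic, then its edge slopes form a generic point, and so do the ratios $p_e/\bar p_e$.

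Let $C$ be a circuit and $x\in(\mathbb C^2)^C$. The equations $\det(x_e,q_e)=0$, $e\in C$, form a square linear system for $q\in(\mathbb C^2)^{V(C)}$ modulo translations. Its determinant $P_C(x)$ is linear in each $x_e$ and satisfies

$$P_C(Hx)=(\det H)^{|V(C)|-1}P_C(x).\tag{1}$$

We identify $s\in\mathbb C^C$ with the vectors $x_e=(s_e,1)$. With $q=(z,w)$, the system then reads $z_e=s_ew_e$. A spanning tree $T$ of $C$ is *coupled* if $C\setminus T$ is also a spanning tree.

**Lemma 1** (Martin [10, Theorems 4.5 and 5.4]). *We have $\dim Y(F)=\rho(F)$. For a circuit $C$,*

$$P_C(s)=\sum_{T\text{ coupled}}\pm\prod_{e\in T}s_e .$$

*This polynomial is irreducible, involves every variable, and defines $Y(C)$.*

In particular, no partial derivative of $P_C$ vanishes at a generic point of $Y(C)$.

**Lemma 2** (Bath, Mustață and Walther [11]). *An irreducible complex polynomial of degree at most one in each variable defines a normal hypersurface. Hence the common zeros of the polynomial and its gradient have codimension at least three in the ambient space.*

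**Lemma 3** (Weight splitting, Frank [12]). *Let $T$ be a common basis of two matroids that has maximum weight for an integer weight function. Then this function is a sum $c_1+c_2$ of integer functions such that $T$ is a maximum $c_i$-weight basis of the $i$th matroid.*

Each stage of the estimator uses the following standard flow. Time is denoted by $\tau$.

**Lemma 4.** *Let $Mx=b$ be solvable. Let $\hat M(\tau)$ be bounded and measurable, and let it converge exponentially to $M$. Then every solution of*

$$\dot x=-\hat M(\tau)^*\bigl(\hat M(\tau)x-b\bigr)\tag{2}$$

*converges exponentially to a solution of $Mx=b$.*

**Proof.** The difference $\xi$ from a fixed solution satisfies $\dot\xi=-M^*M\xi+\Delta\xi+h$, where $\Delta$ and $h$ decay exponentially. Since $\|e^{-M^*M\tau}\|\le1$, Gronwall's inequality shows that $\xi$ is bounded. Thus $\Delta\xi+h$ decays exponentially. The component of $\xi$ in $\ker M$ therefore converges exponentially, and the orthogonal component decays exponentially. ∎

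### 2.2 Problem Statement

Let $\mathcal S$ be a set of signed subtended angles, where $\alpha^u_{wv}$ is measured at agent $u$ from $v$ to $w$. The communication graph $\mathcal G$ consists of the sides of these angles and is assumed connected. Adjacent agents have distinct positions. The bearing from $u$ to $v$ is $g_{uv}=p_{uv}/|p_{uv}|\in\mathbb C$, and

$$g_{uv}+g_{vu}=0\quad(uv\in E),\qquad g_{uw}=e^{\mathrm i\alpha^u_{wv}}g_{uv}\quad(\alpha^u_{wv}\in\mathcal S).\tag{3}$$

Declare the two sides of each measured angle equivalent. The resulting equivalence classes $E_1,\dots,E_k$ are called the *classes* of the network. Under Assumption 2 of [1], they are the components of the edge localization graph, so the spanning tree condition is $k=1$. We do not need that assumption.

Two configurations give the same measurements exactly when their bearings differ by one rotation on each class. A configuration is *ambiguous* if another configuration gives the same measurements and these rotations are not all equal. The network is *edge localizable* if no generic configuration is ambiguous.

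**Problem 1.** Decide whether the network is edge localizable. If it is, estimate all bearings up to a common rotation, using communication only along $\mathcal G$.

## 3 Cut Condition and Coupling Graph

### 3.1 Definitions

This section uses only the fact that the classes partition $E$. For disjoint edge sets $A$ and $B$, put

$$\kappa(A,B)=\rho(A)+\rho(B)-\rho(A\cup B).$$

If $\kappa(A,B)=1$, then the union of a basis of $A$ and a basis of $B$ contains exactly one circuit $C$. This circuit meets both sets.

**Definition 1** (Cut condition). The pair $(A,B)$ is *loose* if $\kappa(A,B)=1$ and, for some choice of bases, neither $C\cap A$ nor $C\cap B$ is a Laman graph. A *split* is a partition of $E$ into two nonempty unions of classes. The *cut condition* holds if no split is loose and no split has $\kappa=0$.

Remark 1 below shows that the choice of bases does not matter.

**Definition 2** (Coupling graph). A network is *pairwise* if each block meets at most two classes. Its *coupling graph* is the multigraph on $\{1,\dots,k\}$ with one *link* $ab$ for each block $K$ that meets two classes $E_a$ and $E_b$. The link inherits its value of $\kappa$, and the property of being loose, from $(K\cap E_a,K\cap E_b)$.

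Every link has $\kappa\ge1$, because blocks are connected matroids. By additivity of rank, the value of $\kappa$ for a split is the sum over the links crossing it. Hence a pairwise network satisfies the cut condition exactly when **its coupling graph is connected and has no loose bridge**.

### 3.2 Relative Rotations Allowed by a Circuit

Let a circuit $C$ be partitioned into nonempty sets $A$ and $B$. Let $\nu$ and $\nu+\delta$ be the minimum and maximum of $|T\cap B|$ over coupled trees. Taking complements gives $2\nu+\delta=|B|$. Define

$$f_C(s;t)=t^{-\nu}P_C(s_A,ts_B).$$

For $s_e=p_e/\bar p_e$, rotating the bearings of $B$ through $\theta$ multiplies $s_B$ by $e^{2\mathrm i\theta}$. Thus every realizable rotation of $B$ relative to $A$ gives a root of $f_C$.

**Lemma 5.** *We have $\delta\ge1$, with equality if and only if $A$ or $B$ is a Laman graph.*

**Proof.** Let $r$ be the rank function of the graphic matroid of $C$. Every nonempty proper subset $F$ is independent in the rigidity matroid. Summing over its connected components gives $2r(F)-|F|\ge1$, with equality exactly when $F$ is a Laman graph.

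Coupled trees are the common bases of the graphic matroid and its dual. Let $T$ maximize $|T\cap B|$, and put $T'=C\setminus T$. By Lemma 3, $\mathbf 1_B=a-b$ for integer functions $a,b$ such that $T$ is a maximum spanning tree for $a$ and $T'$ is one for $b$. A maximum spanning tree meets each upper level set $F$ of its weight in $r(F)$ edges. Therefore

$$\delta=[a(T)-a(T')]+[b(T')-b(T)]=\sum_F\bigl(2r(F)-|F|\bigr).$$

Here $F$ runs, with multiplicity, over the sets $\{a\ge j\}$ and $\{b\ge j\}$, $j\in\mathbb Z$, other than $\emptyset$ and $C$.

The sum is nonempty because $\mathbf 1_B$ is not constant, so $\delta\ge1$. If $\delta=1$, it has one term $F$, which is a Laman graph. Then $\mathbf 1_B=\pm\mathbf 1_F+\text{const}$, so $F$ is $A$ or $B$. Conversely, $\delta\le2r(B)-|B|$, and likewise for $A$. ∎

**Lemma 6.** *Let $s$ be generic in $Y(C)$. Then $f_C(s;\cdot)$ has degree $\delta$. Its roots are nonzero and simple, and one of them is $1$. At each root $t$, the solutions of*

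$$z_e=s_ew_e\ \ (e\in A),\qquad z_e=ts_ew_e\ \ (e\in B)$$

*are spanned, modulo translations, by one vector with all $z_e\ne0$.*

**Proof.** The extreme coefficients of $f_C$ are nonzero polynomials of degree at most one in each variable. They are not proportional to $P_C$, since $\delta\ge1$. Hence they do not vanish at $s$. The same argument applies to $\sum_{e\in B}s_e\,\partial P_C/\partial s_e$, so $1$ is a simple root.

Let $t$ be any root, and put $s'=(s_A,ts_B)\in Y(C)$. Then $1/t$ is a root of the nonzero polynomial $f_C(s';\cdot)$. Thus $s$ is algebraic over $\mathbb Q(s')$, so $s'$ is also generic and $t$ is simple. The determinant has nonzero gradient at $s'$, so the kernel is one-dimensional. Finally, a generic point of $Y(C)$ has the form $(z_e/w_e)$ with all $z_e,w_e\neq0$. ∎

To compare the roots of different circuits, we replace the rotation of $B$ by an arbitrary $2\times2$ matrix. Write $D_t=\operatorname{diag}(t,1)$.

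**Lemma 7.** *There is a polynomial $R_C(x;X)$, homogeneous of degree $\delta$ in the matrix $X$, such that*

$$P_C(x_A,Xx_B)=(\det X)^\nu R_C(x;X).$$

*For generic $s\in Y(C)$, the form $R_C(s;\cdot)$ is irreducible over $\mathbb C$. The surface $\Sigma_C(s)\subset\mathbb P^3$ that it defines contains $I$ as a smooth point.*

**Proof.** For $H_1,H_2\in GL_2$, equation (1) gives

$$P_C(x_A,H_1D_tH_2x_B)=(\det H_1)^{|V(C)|-1}P_C(H_1^{-1}x_A,D_tH_2x_B).\tag{4}$$

The right side vanishes to order $\nu$ at $t=0$. This gives the factorization, and the remaining degree is $|B|-2\nu=\delta$.

Let $U=(\mathbb C^2\setminus\{0\})^C$. Let $Z$ be the set of pairs $(x,X)$ with $x\in U$, $X\ne0$, $R_C=0$ and $\nabla_xR_C=0$. We bound its dimension by fixing $X$.

- If $X$ is invertible, the fibre has codimension at least three in $U$. This follows from Lemma 2, since (1) moves any point of $U$ into the slope chart.
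- If $X$ has rank one, write $X=H_1D_0H_2$. By (4), $R_C(\cdot;X)$ is nonzero. It is linear in each $x_e$, so it has no repeated factor. The fibre thus has codimension at least two.

These two sets of matrices have dimensions four and three. Hence $\dim Z\le\dim U+1$, and for generic $x\in U$ the fibre of $Z$ over $x$ is finite in $\mathbb P^3$.

Away from $Z$ and from $X=0$, the hypersurface $R_C=0$ is smooth. By generic smoothness, a generic $x$ is a regular value of its projection to $U$, which means that $\nabla_XR_C\ne0$ there. So $R_C(x;\cdot)$ and its gradient have only finitely many common projective zeros. Two nonconstant factors would give a curve of such zeros. Therefore $R_C(x;\cdot)$ is irreducible.

Now let $s$ be generic in $Y(C)$, and let $t$ be transcendental over $\mathbb Q(s)$. As in Lemma 6, $t$ is algebraic over $\mathbb Q(s_A,ts_B)$, so $(s_A,ts_B)$ has algebraically independent coordinates. Its form is $t^\nu R_C(s;XD_t)$, and hence $R_C(s;\cdot)$ is irreducible. Finally, $R_C(s;D_t)=f_C(s;t)$ has a simple zero at $t=1$. ∎

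By (1), for $t\neq0$ and any $H\in GL_2$ for which $Hs$ is finite,

$$f_C(Hs;t)=0\iff H^{-1}D_tH\in\Sigma_C(s).\tag{5}$$

**Lemma 8.** *For generic $s\in Y(C)$, every root $t\ne1$ of $f_C(s;\cdot)$ is transcendental.*

**Proof.** An algebraic root $t$ is a root at every point of $Y(C)$. If $t\ne1$, then (5) shows that $\Sigma_C(s)$ contains the two-dimensional conjugacy class of $D_t$. By irreducibility, it is the closure of that class. Hence $t(\operatorname{tr}X)^2-(1+t)^2\det X$ vanishes on it. At $X=I$ this gives $(1-t)^2=0$, a contradiction. ∎

We will also use a consequence of Lemma 1. If $\kappa(F,F')=0$ and $s$ is generic in $Y(F\cup F')$, then

$$\text{a number algebraic over both }\mathbb Q(s_F)\text{ and }\mathbb Q(s_{F'})\text{ is algebraic over }\mathbb Q.\tag{6}$$

Otherwise the transcendence degrees of the two fields would not add.

**Lemma 9.** *Let $A$ and $B$ be disjoint with $\kappa(A,B)\ge2$. Then $A\cup B$ contains two circuits, each meeting both sets, whose polynomials have only the common root $t=1$ at generic $s\in Y(A\cup B)$.*

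**Proof.** Pass to bases and delete edges, so that $A$ and $B$ are independent and $\kappa(A,B)=2$. There are then at least two circuits, and each meets both sets. If two of them are disjoint, their ranks add, and (6) and Lemma 8 finish the proof.

Otherwise let $K$ be the union of two circuits. Then

$$|K|=\rho(K)+2=2|V(K)|-1$$

is odd. Suppose that every two circuits in $K$ have a common root other than $1$. We show that $|K|$ is even.

*Step 1: the polynomials are proportional.* Fix circuits $C,C'\subseteq K$. Choose $H$ with entries algebraically independent over $\mathbb Q(s)$. Then $Hs$ is also generic, so the two polynomials at $Hs$ share a root $t\ne1$. By (5), $H^{-1}D_tH$ lies in $\Sigma_C(s)\cap\Sigma_{C'}(s)$. The slopes of its two eigenlines are algebraically independent over $\mathbb Q(s)$, so this intersection has dimension two. By Lemma 7 the surfaces coincide. Hence $f_C(s;\cdot)$ and $f_{C'}(s;\cdot)$ are proportional.

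*Step 2: eliminating $t$.* Let $W\subset\mathbb C^K$ be the closure of

$$\{(s_A,ts_B):s\in Y(K),\ t\ne0\}.$$

It is irreducible, and $\dim W=\dim Y(K)+1=|K|-1$ because $t$ is algebraic over the image point. Let $\Phi$ be its irreducible equation. The polynomials of any two circuits in $K$ are linearly dependent at every point of $W$, since this condition is closed and is preserved by scaling $s_B$.

*Step 3: $\Phi$ has degree one in each variable.* Fix $e\in K$, and choose circuits $C\not\ni e$ and $C'\ni e$ in $K$. Let $s'=(s_A,ts_B)$ be a generic point of $W$, with $s$ generic in $Y(K)$. Suppose that $s''\in W$ agrees with $s'$ outside $e$.

The nonzero polynomial $f_C(s'';\cdot)=f_C(s';\cdot)$ vanishes at $1/t$. By Step 2, so does $f_{C'}(s'';\cdot)$. Thus $P_{C'}$ vanishes at $(s''_A,s''_B/t)$, which agrees with $s$ outside $e$. Since $P_{C'}$ is affine in $s_e$ with nonzero derivative at $s$, we get $s''=s'$.

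So $\Phi$ involves $s_e$ and has exactly one root in $s_e$ for generic values of the other variables. As $\Phi$ is irreducible, its degree in $s_e$ is one.

*Step 4: parity.* The variety $W$ is invariant under common scaling and under inversion of all coordinates. Hence $\Phi$ is homogeneous and divides the polynomial $\bigl(\prod_{e\in K}s_e\bigr)\Phi(1/s)$. By Step 3 the quotient is constant. Comparing total degrees gives $|K|=2\deg\Phi$, a contradiction. ∎

### 3.3 Necessity of the Cut Condition

A second root of $f_C$ need not correspond to a real rotation, and its realization may reverse some edges. To obtain a true ambiguity, we use the classical projective invariance of stresses.

**Lemma 10.** *Let a circuit $C$ be partitioned into nonempty sets $A$ and $B$, where $B$ is not a Laman graph. Then there is a generic $p$ whose nonzero stress $\omega$ on $C$ makes $S=\sum_{e\in B}\omega_ep_ep_e^T$ indefinite.*

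**Proof.** Start with any generic $p$, and put $F_u=\sum_{v:\,uv\in B}\omega_{uv}(p_u-p_v)$. These forces have zero sum and zero total moment. They are not all zero, since $B$ is independent.

Suppose that only $F_u$ and $F_v$ are nonzero. They are then opposite and act along the line through $p_u$ and $p_v$, so an additional weight on $uv$ completes $\omega|_B$ to a stress. Since $B$ is independent, either $B=\{uv\}$ or $B\cup\{uv\}$ is a circuit. In both cases $B$ is a Laman graph. So at least three forces are nonzero.

Among the vertices with nonzero force, there are $u,v$ such that neither $F_u$ nor $F_v$ is parallel to $p_{uv}$. Indeed, no three vertices are collinear, so each force excludes at most one pair. With four or more forces, some pair remains. With three forces, excluding all pairs would put one force along each side of a triangle, and their total moment would not vanish.

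For $\eta\in\mathbb R^2$, put $h_j=1+\eta\cdot p_j$. When no $h_j$ is zero, $\omega_{ij}\mapsto h_ih_j\omega_{ij}$ is a bijection from the stresses of $p$ to those of the configuration $(p_j/h_j)$. Expanding the new matrix gives

$$S^\eta=S-\sum_j\frac{\eta\cdot F_j}{h_j}\,p_jp_j^T .$$

Let $\eta_0$ solve $h_u=h_v=0$. No other $h_j$ vanishes there. Since $\eta_0\ne0$ is perpendicular to $p_{uv}$, both $\eta_0\cdot F_u$ and $\eta_0\cdot F_v$ are nonzero.

Choose $\eta$ near $\eta_0$ with $h_u=\pm\epsilon$ and $h_v=\pm\epsilon$. For suitable signs, $\epsilon S^\eta$ tends to $a\,p_up_u^T-b\,p_vp_v^T$ with $a,b>0$. Thus $S^\eta$ is indefinite for small $\epsilon$. The stress space there is one-dimensional, which is the least possible dimension, so it varies continuously. A nearby generic configuration has the required property. ∎

**Theorem 1.** *Suppose that a network, with any number of classes, violates the cut condition. Then a nonempty open set of configurations is ambiguous. For each generic configuration in this set, the second configuration can also be chosen generic.*

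**Proof.** Take a split $(A,B)$ that has $\kappa=0$ or is loose, with corresponding bases $A_0,B_0$. If $\kappa=0$, let $E_0=A_0\cup B_0$ and take any generic $p$. Otherwise obtain $E_0$ by deleting one edge of the circuit $C\subseteq A_0\cup B_0$, and take $p$ from Lemma 10. In both cases $E_0$ is a basis of $E$.

*Step 1: realizing nearby directions.* Let $\tilde p$ be near $p$, and let $X$ be a real matrix near $I$. In the loose case, assume that $R_C(\tilde p;X)=0$. We claim that some $p'$ near $p$ has $p'_e$ equal to a positive multiple of $\tilde p_e$ on $A$ and of $X\tilde p_e$ on $B$.

By Lemma 1, the map from configurations to directions on $E_0$ is a submersion at $p$. Choose $p'$ near $p$ with the prescribed directions on $E_0$. Near $p$, each circuit equation determines any one of its directions from the others. The prescribed directions satisfy the equation of $C$ by assumption. By (1), they also satisfy the equation of every circuit contained in $A$ or in $B$. Applying these equations first to $C$, and then to the fundamental circuits over $A_0$ and $B_0$, shows that all edges are parallel to the prescribed vectors. The multiples are positive because $p'$ is near $p$.

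If $\kappa=0$, taking $X$ to be a small nontrivial rotation with algebraic entries proves the first assertion.

*Step 2: the loose case.* Write $R=R_C(p;\cdot)$. By Lemmas 5 and 7, it is irreducible of degree $\delta\ge2$, and its zero set is smooth at $I$. The matrix defining $P_C(p)$ has right kernel spanned by $p$ and left kernel spanned by $\omega$. Differentiating its determinant gives, for a constant $c$,

$$dR_I(\Xi)=c\sum_{e\in C\cap B}\omega_e\det(p_e,\Xi p_e).$$

Since $S$ is indefinite, some positive definite $Q$ satisfies $\operatorname{tr}(QS)=0$. Choose a real $\Xi$ with $\det(x,\Xi x)=x^TQx$ for all $x$. Then $\Xi$ is tangent to $R=0$ at $I$ and has nonreal eigenvalues.

It follows that, arbitrarily near $I$, the real hypersurface $R=0$ has a nonempty open subset of matrices with nonreal eigenvalues. This subset is Zariski dense in the irreducible hypersurface.

The derivative $R'(X)=\frac{d}{d\zeta}R(X+\zeta I)\big|_{\zeta=0}$ is not identically zero. Otherwise $R(I+X)=R(X)$, and $\delta\ge2$ would make $I$ singular. As $\deg R'<\deg R$, we can choose $X$ in the above subset with $R'(X)\ne0$.

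By the implicit function theorem, each $\tilde p$ near $p$ admits a small real $\zeta$ with $R_C(\tilde p;X+\zeta I)=0$. Step 1 gives a corresponding $p'$. Choose $H\in GL_2(\mathbb R)$ such that $HXH^{-1}$ is multiplication by a nonreal complex number. Then $H(X+\zeta I)H^{-1}$ is of the same kind.

The bearings of $q=H\tilde p$ and $q'=Hp'$ therefore agree on $A$ and differ by one rotation $\theta\notin\pi\mathbb Z$ on $B$. The configurations $q$ fill an open set.

*Step 3: a generic second configuration.* In the case $\kappa=0$, put $q=\tilde p$ and $q'=p'$. Let $q$ be generic, with $s_e=q_e/\bar q_e$. The ratios of $q'$ are $s'=(s_A,ts_B)$, where $t$ is algebraic or $1/t$ is a root of the nonzero polynomial $f_C(s';\cdot)$. So $s'$ is generic in $Y(E)$.

Complete the directions on $E_0$ to a local chart at $q'$ by adding position coordinates. Varying these added coordinates changes no bearing, since the direction map on $E$ has rank at most $\rho(E)$. A generic choice of them makes $q'$ generic. ∎

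**Remark 1.** Suppose that $\kappa(A,B)=1$ and some choice of bases gives a circuit with a Laman side. By Lemmas 5 and 6, the only root at generic $p$ is $t=1$, and the shape of the circuit is determined. No nontrivial rotation of $B$ relative to $A$ is then realizable. By Theorem 1, applied to the two classes $A$ and $B$, the pair is not loose. So any one choice of bases decides looseness.

## 4 Edge Localization via Virtual Angle Estimation

Consider a pairwise network satisfying the cut condition. The estimator computes $k-1$ unmeasured angles that join the classes together. The following choices depend only on the graph and are made beforehand.

- For each link with $\kappa=1$, select a circuit as in Definition 1. For each link with $\kappa\ge2$, select two circuits as in Lemma 9. Mark one edge $e_C$ in each selected circuit $C$.
- Take a spanning tree of the coupling graph, oriented away from class $1$, and number its links from $1$ to $k-1$. Orient the other links arbitrarily.
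- Let $\varepsilon_c\in\{0,1\}^{k-1}$ be the indicator vector of the tree path from $1$ to $c$. For a link from $a$ to $b$, put $\gamma=\varepsilon_b-\varepsilon_a$, and partition its circuits with $B=C\cap E_b$.

The entries of each $\gamma$ lie in $\{0,\pm1\}$, and the tree links give the unit vectors. Write $\Lambda_n=\{-n,\dots,n\}^{k-1}$ and $\mu^m=\prod_i\mu_i^{m_i}$.

**Stage 1: bearings within each class.** The unknowns $d_{uv}$ satisfy (3) in place of $g_{uv}$, together with $d_e=1$ on one edge of each class. The unique solution is $d_e=e^{-\mathrm i\theta_c}g_e$ on $E_c$, for some angles $\theta_c$. This is the role played by the law of [1].

**Stage 2: shapes of the selected circuits.** Every agent $u$ holds unknowns $y_u^m$ for $m\in\Lambda_{4N}$. Every selected circuit $C$ has its own unknowns $z_u^m,w_u^m$ at its vertices. For all $m\in\Lambda_{4N}$, impose

$$
\begin{aligned}
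z_e^m&=d_e^2\,w_e^{m+\varepsilon_c}&&(e\in C\cap E_c),\\
z^m_{e_C}&=y_u^m&&(u\text{ the tail of }e_C),\\
y_u^m&=y_v^m&&(uv\in E),
\end{aligned}\tag{7}
$$

together with $y_u^0=1$ at one agent. An index shift here replaces multiplication by an unknown rotation, as in Sylvester's elimination method.

**Stage 3: a common frame.** For each tree link, take one of its circuits. As the circuit is connected, it has two edges $uv,uw$ in different classes. Agent $u$ forms the virtual measurement

$$g_{uw}=\operatorname{ph}\bigl(z^0_{uw}\,\overline{z^0_{uv}}\bigr)\,g_{uv},\tag{8}$$

where $\operatorname{ph}(\xi)=\xi/|\xi|$ and $\operatorname{ph}(0)=0$. The final unknowns satisfy (3) and (8), and one of them is fixed to a prescribed unit complex number.

The estimator runs the flow (2) for all three linear systems simultaneously. Each stage takes its coefficients from the current state of the preceding stage. Every equation involves one agent or two adjacent agents, so the estimator is distributed.

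**Lemma 11.** *Let $p$ be generic and $s_e=p_e/\bar p_e$. Let $t_1,\dots,t_k$ be nonzero, and suppose that $f_C(s;t_b/t_a)=0$ for every selected circuit $C$ of every link $ab$. Then $t_1=\dots=t_k$.*

**Proof.** If a link is not loose, then $t_b/t_a=1$ by Lemmas 5, 6 and 9. A loose link is not a bridge, so it lies on a cycle of the coupling graph. Its ratio $t_b/t_a$ is algebraic over the variables $s_e$ of its own block. Multiplying the ratios around the cycle shows that it is also algebraic over those of the other blocks. By (6) it is an algebraic number, and by Lemma 8 it equals $1$. The coupling graph is connected, so all $t_c$ agree. ∎

**Lemma 12.** *The system (7) is solvable. If $p$ is generic, every solution has $z_e^0=p_e/p_{e_C}$ on each selected circuit $C$.*

**Proof.** Choose $\beta\in(\mathbb C\setminus\{0\})^{k-1}$ with $\beta^{\varepsilon_c}=e^{2\mathrm i(\theta_c-\theta_1)}$. Since $d_e^2=e^{-2\mathrm i\theta_c}s_e$ on $E_c$, one solution is

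$$y^m=\beta^m,\qquad z^m=\beta^m\,p/p_{e_C},\qquad w^m=\beta^me^{2\mathrm i\theta_1}\,\bar p/p_{e_C}.\tag{9}$$

Now take any solution. All agents hold the same array $y$. For a circuit of the link $ab$, put $x^m=(z^m,w^{m+\varepsilon_a})$, modulo translations. Let $\sigma$ be the shift $(\sigma x)^m=x^{m+\gamma}$. The first line of (7) reads $M_C(\sigma)x=0$, where $M_C(t)$ has the rows $z_e-d_e^2w_e$ on $C\cap E_a$ and $z_e-td_e^2w_e$ on $C\cap E_b$.

Up to a nonzero constant,

$$\det M_C(t)=t^\nu\varphi_C(t),\qquad\varphi_C(t)=f_C(s;t/\beta^\gamma).$$

The polynomial $\varphi_C$ has degree less than $N$, and its roots are simple and nonzero. All exponents in $t^{-\nu}\operatorname{adj}M_C(t)$ have absolute value at most $2N-2$. Applying this matrix at $t=\sigma$ gives

$$(\varphi_C(\sigma)x)^m=0,\qquad(\varphi_C(\sigma)y)^m=0\qquad(m\in\Lambda_{2N}).\tag{10}$$

The tree links supply one recurrence in each coordinate direction. Hence $y^m=\sum_\mu c_\mu\mu^m$ on $\Lambda_{2N}$, where $\mu$ ranges over a product grid with fewer than $N$ values per coordinate. By Vandermonde's determinant, these exponentials are linearly independent on $\Lambda_N$.

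Applying (10) on $\Lambda_N$ therefore gives $c_\mu\varphi_C(\mu^\gamma)=0$ for every selected circuit. If $c_\mu\ne0$, then Lemma 11 with $t_c=\mu^{\varepsilon_c}/\beta^{\varepsilon_c}$ yields $\mu=\beta$. Since $y^0=1$, we have $y^m=\beta^m$ on $\Lambda_{2N}$.

Subtract the solution (9), and call the difference $\tilde x$. Its component $\tilde z^m_{e_C}$ vanishes on $\Lambda_{2N}$. By (10),

$$\tilde x^{j\gamma}=\sum_\lambda\lambda^jv_\lambda\qquad(|j|\le2N),$$

where $\lambda$ runs over the roots of $\varphi_C$. Independence of the exponentials shows that $M_C(\lambda)v_\lambda=0$ and that the $z_{e_C}$ component of $v_\lambda$ is zero. Lemma 6, with $w$ rescaled by a constant, gives $v_\lambda=0$. Hence $\tilde x^0=0$. ∎

**Theorem 2.** *Let a pairwise network satisfy the cut condition, and let $p$ be generic. Then $p$ is not ambiguous. From every initial state, the Stage 3 estimates converge exponentially to the true bearings multiplied by one common unit complex number. If the prescribed value in Stage 3 is a true bearing, they converge to the true bearings.*

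**Proof.** Apply Lemma 4 to Stage 1 and then to Stage 2. By Lemma 12, the estimate of $z_e^0$ converges exponentially to $p_e/p_{e_C}\ne0$. The coefficients in (8) are bounded, and they converge exponentially to the true ratios $g_{uw}/g_{uv}$.

These virtual measurements connect all classes. So the limiting system of Stage 3 has a unique solution, namely the true bearings rotated to match the prescribed value. A third application of Lemma 4 proves convergence.

Now let $p'$ be any configuration, generic or not, with the same measurements. It gives the same system (7), and a solution of the form (9). By Lemma 12 it has the same virtual angles as $p$. Its bearings therefore differ from those of $p$ by a common rotation. ∎

**Theorem 3** (Main theorem). *For a pairwise network, and in particular for every network with at most two classes, the following are equivalent.*

1. *The network is edge localizable.*
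2. *Some rule using only the graph and the measurements returns the bearings, up to a common rotation, at every generic configuration.*
3. *A distributed estimator does so with exponential convergence from every initial state.*
4. *The coupling graph is connected and has no loose bridge.*

*The last condition can be tested in polynomial time.*

**Proof.** Statement 4 is the cut condition. It implies 1 and 3 by Theorem 2, and each of these implies 2. If 4 fails, Theorem 1 gives two generic configurations with equal measurements whose bearings do not differ by a common rotation. So 2 fails.

Ranks, blocks and circuits of the planar rigidity matroid are computable in polynomial time [9]. By Remark 1, one circuit per link decides looseness. ∎

For $k=1$, Stage 2 is absent and convergence holds at every configuration, as in [1]. In general, Stage 2 stores $O((8N+3)^{k-1})$ numbers per agent for each selected circuit. This is polynomial for fixed $k$.

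The theorem extends beyond pairwise networks by repetition. Suppose that some $E'\subseteq E$, with the induced partition, is pairwise and satisfies the cut condition. Call the replacement of all classes meeting $E'$ by their union a *merge*.

**Corollary 1.** *If a sequence of merges makes a network pairwise, then statements 1–3 of Theorem 3 are equivalent to the cut condition for the original network.*

**Proof.** Necessity is Theorem 1. For each merge, run Stages 1 and 2 with circuits selected in $E'$. This supplies exponentially convergent virtual angles that join the merged classes. Lemma 4 allows them to be used as measurements in the next round, and Lemma 12 shows that they are uniquely determined. Every split of the final partition is a split of the original one, so the cut condition is inherited. The proof of Theorem 2 then applies to the last round. ∎

## 5 Examples

**Example 1** (Wheels). Let $n\ge3$ agents form a cycle, each measuring the angle between its two cycle neighbors. Let a hub measure the angles between these agents. The classes are the rim and the spokes, and the wheel is a circuit. The spokes never form a Laman graph, and the rim is one only for $n=3$. So the network is edge localizable exactly when $n=3$, which is resection.

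Resection fails when the hub lies on the circle through the other three agents. Thus genericity cannot simply be dropped from Theorem 2.

**Example 2** (One extra chord). For $n\ge6$, add a chord that divides the rim into two cycles of length at least four. Let one endpoint measure the angle between the chord and a rim edge. Then

$$\kappa=(n+1)+n-(2n-1)=2,$$

so Theorem 2 applies. Here the edge localization graph is disconnected, and neither class contains a triangle or any other Laman graph with more than one edge.

**Example 3** (A cycle of loose links). Take $k\ge2$ disjoint wheels, each with four rim agents. Join a rim agent of wheel $j$ to the hub of wheel $j+1$, cyclically, and let both endpoints include the new edge in their measurements.

The new edges lie in edge cuts of size two, so they belong to no circuit. The coupling graph is a cycle of $k$ loose links. The network is edge localizable, although none of its wheels is edge localizable alone.

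**Example 4** (Three classes in one block). Let three agents measure the angles between the same $n\ge5$ passive agents. Every split has

$$\kappa=n+2n-(2n+3)=n-3\ge2.$$

Nevertheless, the three-view ambiguity known in computer vision [13,14] occurs. Place the passive agents generically inside the triangle of observers. Replacing them by their isogonal conjugates reverses every measured angle, and reflecting the whole configuration restores it.

At generic positions, the bearings of $K_{3,n}$ determine the configuration up to translation and scaling. The observer triangle has changed orientation, so the new bearings are not a common rotation of the old ones. Hence Theorem 3 cannot be extended, with the same cut condition, to blocks meeting three classes.

## 6 Conclusion

The geometry of a network can determine relative headings that no chain of measured angles provides. For generic positions and exact measurements, we proved a cut condition that is necessary for edge localization in every network. It is also sufficient for pairwise networks and for those reducible to them by merges, where a distributed estimator converges globally and exponentially. We have not characterized the remaining networks with blocks meeting three or more classes. That question, and the effect of measurement noise, are left for future work.
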